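\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{tm}{Theorem}[section]
\newtheorem{df}[tm]{Definition}
\newtheorem{lm}[tm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[tm]{Example}
\newtheorem{re}[tm]{Remark}

\newcommand{\X}{\mathbf X}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf{Pr}}
\renewcommand{\S}{\mathbf S}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\A}{\mathcal A}
\newcommand{\ord}{\operatorname{ord}}

\title{Sharp Limits of McDiarmid-Type Inequalities\\ for Hypergraph-Dependent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data points are often dependent because they are computed from a shared pool of independent variables. Zhang, Liu, Wang and Wang asked whether this structure, a dependency hypergraph, allows their McDiarmid-type inequality to be improved. We determine how far one can go in terms of the maximum degree $\Delta$ of the dependency graph. Dependence inflates the variance proxy of a sum by a factor of at most $\Delta+1$, and that of a Lipschitz function by at most $(\Delta+1)^2$. We prove that the optimal factor for Lipschitz functions is $\Delta^{2-o(1)}$. In particular, with $n$ variables and degree $n^{1/2+\varepsilon}$, a $1$-Lipschitz function can take two values $(1-\varepsilon)n$ apart, each with probability almost one half. The exponent $1/2$ is best possible. On our examples the forest complexity bound is asymptotically sharp, including its constant. The same threshold governs the risk of uniformly stable learning algorithms.
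\end{abstract}

\section{Introduction}

Many guarantees in learning theory rest on the fact that a statistic which depends little on each data point stays close to its mean. For independent data this is McDiarmid's inequality~\cite{mcdiarmid}. For dependent data one would like to know the price of dependence, preferably in terms of a dependency graph, which records only which data points may interact.

For sums the price is linear in the maximum degree $\Delta$. Janson~\cite{janson} showed that the variance proxy in Hoeffding's inequality grows by at most the fractional chromatic number, hence by at most $\Delta+1$. His bound extends to functions that decompose into functions of independent variables~\cite{usunier}. Zhang, Liu, Wang and Wang~\cite{zlww} treated arbitrary Lipschitz functions through the forest complexity $\Lambda(G)$ of the dependency graph; see~\cite{zhang,survey} for later developments. For trees, cycles and $m$-dependent sequences with equal Lipschitz coefficients, their bound has the same order as Janson's. They asked whether better inequalities hold when a dependency \emph{hypergraph} is known.

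In the hypergraph model the data points are functions of independent seeds, and two data points are adjacent when they share a seed. Sums in this model are studied in~\cite{glss,wgr,ssv}. For Lipschitz functions, Paulin~\cite{paulin} proved McDiarmid's inequality with a factor $(\Delta+1)^2$. He also gave an example without concentration, but it uses a weaker notion of dependency graph and lies outside the model. Within the model, the best published lower bound that we know is the factor $\Delta+1$ attained by disjoint cliques of identical variables.

Is the true price linear or quadratic? If it were linear, every $1$-Lipschitz function of $n$ variables would have fluctuations $o(n)$ as soon as $\Delta=o(n)$. Paulin's inequality gives this only for $\Delta=o(\sqrt n)$.

In this paper we show that the price is quadratic, up to a factor $\Delta^{o(1)}$, and that concentration can fail completely at degree $n^{1/2+\varepsilon}$. On our examples, knowing the hypergraph does not improve the inequality of~\cite{zlww} even by a constant factor, although that inequality is weaker than Janson's by a factor $\Delta^{1-o(1)}$.

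The construction places data points at the points of a vector space over a prime field, and seeds on a family of affine subspaces defined by exterior products. The difficulty is that the data points to be changed may be chosen after seeing the seeds. We control this choice by covering with algebraic varieties of bounded degree. The covering lemma is a statement of the kind associated with the polynomial Wolff axioms~\cite{gz}; close published results are those of Ellenberg and Hablicsek~\cite{eh} in dimension three and of Walsh~\cite{walsh}. It serves only as a tool here, and we prove the form that we need.

Section~2 recalls the model and the known upper bounds. Section~3 states the lower bounds and describes the construction. Section~4 applies them to stable algorithms, and Section~5 lists open questions. Complete proofs are in the appendices.

\section{Preliminaries}

Write $[n]=\{1,\dots,n\}$. A real function on a product $\Omega_1\times\dots\times\Omega_n$ is \emph{$1$-Lipschitz} if changing one coordinate changes its value by at most $1$. A graph $G$ on $[n]$ is a \emph{dependency graph} of $\X=(X_1,\dots,X_n)$ if $(X_i)_{i\in I}$ and $(X_j)_{j\in J}$ are independent whenever $I,J$ are disjoint and no edge joins them.

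\begin{df}[Forest Complexity~\cite{zlww}]
Partition $[n]$ into bags $V_u$ indexed by the vertices of a forest $F$, so that each edge of $G$ lies within a bag or joins two adjacent bags. The forest complexity $\Lambda(G)$ is the minimum, over all such partitions, of
\[
\sum_{\{u,v\}\in E(F)}(|V_u|+|V_v|)^2+\sum_{T\text{ a component of }F}\ \min_{u\in T}|V_u|^2 .
\]
\end{df}

In particular, $\Lambda(G)$ is at most the sum of the squared sizes of the components of $G$.

\begin{df}[Hypergraph Dependence~\cite{paulin,wgr}]
Let $\cH$ be a finite family of subsets of $[n]$, called hyperedges, with repetitions allowed. A vector $\X$ is $\cH$-dependent if there are independent seeds $(Z_e)_{e\in\cH}$ such that each $X_i$ is a function of $(Z_e)_{e\ni i}$. The graph $G(\cH)$ joins two indices if some hyperedge contains both. Its maximum degree is denoted by $\Delta(\cH)$.
\end{df}

The graph $G(\cH)$ is a dependency graph of every $\cH$-dependent vector. Two upper bounds therefore apply.

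\begin{tm}[\cite{zlww,paulin}]\label{upper}
Let $\X$ be $\cH$-dependent and let $f$ be $1$-Lipschitz. The inequality
\begin{equation}\label{tail}
\P\big(f(\X)-\E[f(\X)]\ge t\big)\le\exp\left(-\frac{2t^2}{K}\right)\qquad\text{for all }t>0
\end{equation}
holds with $K=\Lambda(G(\cH))$, and also with $K=(\Delta(\cH)+1)^2n$.
\end{tm}

The first value is Theorem~3.6 of~\cite{zlww}. The second combines Lemma~1.1 and Corollary~2.1 of~\cite{paulin}.

\section{Lower Bounds for Hypergraph-dependent Random Variables}

We first state a result on the complete failure of concentration, and then extend it to graphs whose degree is fixed while $n$ grows. After that we describe the hypergraph behind both results and illustrate them.

\subsection{The Optimal Dependence on the Degree}

Our first result is for degree slightly above $\sqrt n$.

\begin{tm}\label{main}
For every $\varepsilon\in(0,1/2)$ and all sufficiently large $n$, there is a hypergraph $\cH$ on $[n]$, with $\Delta(\cH)\le n^{1/2+\varepsilon}$ and all hyperedges of size at most $n^{\varepsilon}$, that has the following property. Let the seeds be independent fair signs, and let $X_i=(Z_e)_{e\ni i}$. Then some $1$-Lipschitz function $f$ satisfies $\E[f(\X)]=0$ and
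\[
\P\Big(f(\X)=(1-\varepsilon)\frac n2\Big)=\P\Big(f(\X)=-(1-\varepsilon)\frac n2\Big)\ge\frac12-\varepsilon .
\]
\end{tm}

A $1$-Lipschitz function has range at most $n$, so these fluctuations are almost the largest possible under any joint distribution. By Theorem~\ref{upper}, fluctuations of order $n$ cannot occur when $\Delta(\cH)=o(\sqrt n)$.

Independent copies of this example give a lower bound for every large degree.

\begin{tm}\label{general}
Let $\varepsilon\in(0,1/2)$, let $\Delta$ be sufficiently large in terms of $\varepsilon$, and let $n$ be sufficiently large in terms of both. There are a hypergraph $\cH$ on $[n]$ with $\Delta(\cH)\le\Delta$, an $\cH$-dependent vector $\X$ and a $1$-Lipschitz function $f$ for which \eqref{tail} fails with
\[
K=\max\big\{\Delta^{2-\varepsilon}n,\ (1-\varepsilon)\Lambda(G(\cH))\big\}.
\]
\end{tm}

Thus one example nearly attains both bounds of Theorem~\ref{upper}. The proof is in Subsection~\ref{pf:general}.

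\subsection{A Hypergraph of Flats}

Fix an integer $m\ge3$ and put
\[
k=2m-1,\qquad D=\binom km=\binom k{m-1},\qquad N=k+D .
\]
For large $m$, the number $k$ is negligible compared with $D$. Let $p$ be a large prime, let $W=\F_p^k$, and let $V=W\times\bigwedge^mW\cong\F_p^N$. A \emph{$k$-flat} is an affine subspace of dimension $k$. For a family $\cL$ of flats and a set $B$, write $\cL(B)$ for the members of $\cL$ contained in $B$.

\begin{df}[Wedge Flats]
The family $\cF$ consists of the $k$-flats
\[
A_{\alpha,\beta}=\{(a,\ \alpha+a\wedge\beta):a\in W\},\qquad
\alpha\in\textstyle\bigwedge^mW,\quad\beta\in\bigwedge^{m-1}W .
\]
\end{df}

These flats are distinct, since $a\wedge\beta=0$ for all $a$ forces $\beta=0$. We regard $\cF$ as a hypergraph with $p^{D+k}$ vertices and $p^{2D}$ hyperedges.

\begin{lm}\label{geometry}
Each point of $V$ shares a flat of $\cF$ with at most $p^{k+mD/k}$ points, itself included. Moreover, $|\cF(B)|\le|B|^2$ for every $B\subseteq V$.
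\end{lm}

The lemma is proved in Subsection~\ref{pf:geometry}. Its first part says that the degree is about $\sqrt{|V|}$. To see the role of the second part, put a fair sign on each flat. The sum of all signs has standard deviation $p^D$, which is about $|V|$. If only the data at a set $S$ of points change, then only the signs on $\cF(S)$ change, and their sum is typically at most of order $|S|$. So the sum of all signs behaves like a Lipschitz function for each fixed $S$. There are too many sets $S$ for a union bound, and we replace them by unions of sets from a short list.

Call a subset of $\F_p^N$ a \emph{$d$-variety} if it is the common zero set of some polynomials of degree at most $d$.

\begin{lm}\label{cover}
For all $N>k\ge1$ there is an integer $d$ such that the following holds for all sufficiently large primes $p$. If $\cL$ is a nonempty family of $k$-flats in $\F_p^N$ with union $S$, then some nonempty $d$-variety $B$ satisfies
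\[
\frac{|\cL(B)|}{|B|}\ge\frac1p\cdot\frac{|\cL|}{|S|}.
\]
\end{lm}

The proof, in Subsection~\ref{pf:cover}, starts from Dvir's polynomial method~\cite{dvir}, which provides equations of degree slightly below $p$. To reach bounded degree, we show that a polynomial of degree $d$ loses at most $d$ orders of vanishing when we move along a typical flat. This adapts the argument by which Nadel~\cite{nadel} and Campana~\cite{campana} bounded the degree of Fano varieties.

For $z,z'\in\{\pm1\}^{\cF}$, let $S(z,z')$ be the union of the flats $A$ with $z_A\ne z'_A$.

\begin{lm}\label{separation}
Fix $m$ and let $p\to\infty$. There is a set $E\subseteq\{\pm1\}^{\cF}$ of uniform probability $1/2-o(1)$ such that $|S(z,z')|\ge p^{D-3}$ for all $z\in E$ and $z'\in-E$.
\end{lm}

This is proved in Subsection~\ref{pf:separation}. Theorem~\ref{main} follows by copying the data at each point into several of $n\approx p^{D-3}$ random groups, as in distance amplification for codes~\cite{abnnr}. See Subsection~\ref{pf:main}.

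\subsection{Illustrations and Examples}

\begin{ex}[Sums on the same hypergraph]
Let $\X$ be as in Theorem~\ref{main}, and let $g_1,\dots,g_n$ be Boolean functions. Each seed is read at most $n^\varepsilon$ times, so by~\cite{glss} the sum $\sum_ig_i(X_i)$ satisfies \eqref{tail} with $K=n^{1+\varepsilon}$. On one and the same vector, all such sums fluctuate by $O(n^{(1+\varepsilon)/2})$, while a Lipschitz function fluctuates by order $n$.
\end{ex}

\begin{ex}[Poisson point process]
The motivating example of~\cite{zlww} observes a planar Poisson process in overlapping regions. Give the hyperedges $e$ disjoint unit squares $C_e$, let the intensity be $\ln2$, and take $I_i=\bigcup_{e\ni i}C_e$ as the $i$-th region. The intersection graph of the regions is $G(\cH)$, and the squares are occupied independently with probability $1/2$. Hence both theorems hold for the point patterns seen in $I_1,\dots,I_n$. Here the regions are disconnected, and we record the pattern in a region rather than only its number of points.
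\end{ex}

\section{Consequences for Learning from Hypergraph-Dependent Data}

Let $\S=((x_1,y_1),\dots,(x_n,y_n))$ be an $\cH$-dependent sample whose entries have a common marginal distribution. An algorithm $\A$ returns a hypothesis $f^{\A}_{\S}$. Its risk $R(f^{\A}_{\S})$ is the expected loss $\ell(y,f^{\A}_{\S}(x))$ on an independent example from that distribution.

\begin{df}[Uniform Stability~\cite{be}]
The algorithm is $\beta$-uniformly stable if deleting one entry from any sample changes $\ell(y,f^{\A}_{\S}(x))$ by at most $\beta$, for every $(x,y)$.
\end{df}

Replacing an entry then changes the risk by at most $2\beta$. By Theorem~\ref{upper}, with probability at least $1-\delta$,
\[
\big|R(f^{\A}_{\S})-\E[R(f^{\A}_{\S})]\big|\le\beta(\Delta(\cH)+1)\sqrt{2n\ln(2/\delta)} .
\]
In the usual regime $\beta=O(1/n)$, the risk is therefore asymptotically deterministic when $\Delta(\cH)=o(\sqrt n)$. This exponent is again optimal.

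\begin{tm}\label{learning}
For every $\varepsilon\in(0,1/2)$ and all sufficiently large $n$, there are an $\cH$-dependent sample of size $n$ with identical marginals and $\Delta(\cH)\le n^{1/2+\varepsilon}$, a loss with values in $[0,1]$, and a $(2/n)$-uniformly stable algorithm such that
\[
\P\big(R(f^{\A}_{\S})=0\big)\ge\tfrac12-\varepsilon
\qquad\text{and}\qquad
\P\big(R(f^{\A}_{\S})=1\big)\ge\tfrac12-\varepsilon .
\]
\end{tm}

The proof adds tags to the vector of Theorem~\ref{main}, so that positions can be recognized after deletions while the marginals stay equal. See Appendix~\ref{pf:learning}.

\begin{re}
Theorem~\ref{learning} concerns the risk itself. In our example the training error equals the risk, so we do not claim that the bound of~\cite{zlww} on their difference is sharp.
\end{re}

\section{Conclusion and Future Work}

Under hypergraph dependence, the optimal factor in McDiarmid's inequality is $\Delta^{2-o(1)}$, and the degree threshold for concentration is $n^{1/2+o(1)}$. Several questions remain.
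\begin{itemize}
\item What is the exact order of the factor? Our proof uses a compactness argument and gives no explicit rate for the $o(1)$ term.
\item Our variables take many values. Is the factor still nearly quadratic when each $X_i$ is a single bit?
\item What is the optimal exponent of $\Delta$ when the hyperedges have a fixed size?
\end{itemize}

\newpage
\appendix

\section{Omitted Proofs in Section 3}

\subsection{Proof of Lemma~\ref{geometry}}\label{pf:geometry}

\begin{proof}
If $(a,y)$ and $(a',y')$ lie on a common flat, then $y'-y\in(a'-a)\wedge\bigwedge^{m-1}W$. This space has dimension $\binom{k-1}{m-1}=mD/k$ when $a'\ne a$, and dimension $0$ otherwise. Summing over $a'$ gives the first assertion.

For the second, let $\widehat W=\F_pw_0\oplus W$, which has dimension $2m$. Identify $(\alpha,\beta)$ with $\omega=\alpha+w_0\wedge\beta\in\bigwedge^m\widehat W$. For $a\in W$, the linear map $\widehat W\to W$ that fixes $W$ and sends $w_0$ to $a$ induces the map $\pi_a(\omega)=\alpha+a\wedge\beta$.

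Let $a_0=0$ and let $a_1,\dots,a_k$ be a basis of $W$. The vectors $u_i=w_0-a_i$ form a basis of $\widehat W$. In this basis $\omega$ has coordinates $\omega_I$, indexed by the $m$-subsets $I$ of $\{0,\dots,k\}$. The linear map associated with $a_i$ kills $u_i$ and sends the other $u_j$ to a basis of $W$. So, up to an isomorphism, $\pi_{a_i}$ is the projection onto the coordinates $\omega_I$ with $i\notin I$. Each coordinate is kept by exactly $m$ of these $2m$ projections.

Shearer's inequality~\cite{cgfs} states that if each coordinate is kept by at least $m$ of some coordinate projections, then the product of the sizes of the images of a finite set is at least the $m$-th power of its size. Each image of $\cF(B)$ has at most $|B|$ elements. Therefore $|\cF(B)|^m\le|B|^{2m}$.
\end{proof}

\subsection{Proof of Lemma~\ref{cover}}\label{pf:cover}

Write $\F=\F_p$ and $L=\ln p$. Implied constants depend only on $N$, and $p$ is large. We use the Schwartz--Zippel lemma with multiplicities~\cite{dkss}: the multiplicities of a nonzero polynomial of degree $\kappa$ at the points of $\F^s$ sum to at most $\kappa p^{s-1}$. In particular, a polynomial of degree $\kappa$ either restricts to the zero polynomial on a flat, or is zero at a fraction at most $\kappa/p$ of its points. In the first case we say that it \emph{vanishes on} the flat.

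We begin with three algebraic facts. Part (i) of the first is a form of the closure bound of Nie and Wang~\cite{nw}.

\begin{lm}\label{monomials}
(i) Let $T\subseteq S\subseteq\F^N$. If every polynomial of degree at most $p/2$ that is zero on $T$ is zero on $S$, then $|S|\le(2N)^N|T|$.

(ii) Let $B\subseteq\F^N$, $d\ge1$ and $s\le N$. Suppose that for every set of $s+1$ variables, some nonzero polynomial of degree at most $d$ in those variables is zero on $B$. Then $|B|\le(2d)^Np^s$.
\end{lm}

\begin{proof}
Fix a monomial order. A monomial is standard for a set if it is not the leading monomial of a polynomial that is zero on the set. The standard monomials form a basis of the functions on the set, are closed under taking divisors, and have all exponents below $p$.

For (i), divide all exponents by $2N$ and round down. This maps the standard monomials of $S$, at most $(2N)^N$ to one, to standard monomials of degree at most $p/2$. The latter are linearly independent on $T$ by assumption. For (ii), a standard monomial of $B$ has at most $s$ exponents that are $d$ or larger.
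\end{proof}

The second fact is a generalized Wronskian argument; compare~\cite{gk}. It relies on $p$ being the characteristic.

\begin{lm}\label{wronskian}
Let $U$ be a space of dimension at most $r$ of polynomials of degree at most $\kappa<p$ in $k$ variables. For all but a fraction $r\kappa/p$ of the points $t\in\F^k$, every nonzero member of $U$ has multiplicity less than $r$ at $t$.
\end{lm}

\begin{proof}
Choose a basis $u_1,\dots,u_h$ of monic polynomials with distinct leading monomials $t^{a_1},\dots,t^{a_h}$. The exponent vectors $a_j$ remain distinct in $\F^k$. The products of falling factorials $(a)_\beta$ with $|\beta|<h$ span the polynomials in $a$ of degree less than $h$, and these interpolate any function on $h$ points. Hence $\det((a_j)_{\beta_i})\ne0$ for some $\beta_1,\dots,\beta_h$ with $|\beta_i|<h$.

This number is the coefficient of $t^{a_1+\dots+a_h}$ in $\det(t^{\beta_i}\partial^{\beta_i}u_j)$. So $\det(\partial^{\beta_i}u_j)$ is a nonzero polynomial of degree at most $r\kappa$. The conclusion holds wherever it is nonzero.
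\end{proof}

The third fact is a form of generic smoothness in large characteristic.

\begin{lm}\label{lifting}
Fix $s,\mu\ge1$ and a finite system $\Psi(b,v)$ of integer polynomials in two tuples of variables. There is a finite set $\mathcal E$ of integer polynomials in $b$ with the following property for all large $p$. Let $\cR=\F[\xi_1,\dots,\xi_s]/(\xi)^\mu$. Suppose that $\Psi(b,v)=0$ over $\F$, that $\tilde b$ is a tuple over $\cR$ with constant term $b$, and that $H(b)=0$ implies $H(\tilde b)=0$ for each $H\in\mathcal E$. Then $\Psi(\tilde b,\tilde v)=0$ for some tuple $\tilde v$ over $\cR$ with constant term $v$.
\end{lm}

\begin{proof}
First replace $\F$ by a field of characteristic zero, and let $\mathcal E$ contain all integer polynomials. Then $H(b)\mapsto H(\tilde b)$ is a well-defined homomorphism $\sigma$ from the subring generated by $b$ to $\cR$, and $\sigma(u)$ has constant term $u$. Nonzero elements go to units, so $\sigma$ extends to the field of fractions.

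Adjoin the entries $u$ of $v$ one at a time. If $u$ is transcendental over the current field, set $\sigma(u)=u$. Otherwise $u$ is a simple root of its minimal polynomial $g$, and Hensel's lemma gives a root of $\sigma(g)$ with constant term $u$, which we take as $\sigma(u)$. In both cases $\sigma$ extends to the larger field and keeps its constant-term property. Finally put $\tilde v=\sigma(v)$.

The assumptions, and the failure of the conclusion, are first-order conditions on finitely many field elements. If there were counterexamples for every finite $\mathcal E$ and arbitrarily large $p$, the compactness theorem would give a counterexample to the case just proved.
\end{proof}

Now let $\cL$ be a nonempty family of $k$-flats with union $S$. Note that $|\cL|\le p^{N^2}$. For $0\le c\le N$ put
\[
\kappa_c=p/L^{N+2-c},\qquad \rho_c=L^{-ac},
\]
where the constant $a=a(N)\ge1$ is chosen in Lemma~\ref{size}.

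A \emph{chart of codimension $c$} consists of polynomials $P_1,\dots,P_c$ of degree at most $\kappa_c$ and a choice of $c$ coordinates. Let $J$ be the Jacobian determinant of the $P_i$ with respect to these coordinates, with $J=1$ if $c=0$. The chart \emph{holds} a flat if all the $P_i$ vanish on it and $J$ does not.

Fix a chart that holds at least $\rho_c|\cL|$ members of $\cL$, with $c$ as large as possible. Let $\cL_1$ be the set of these members, and put
\[
s=N-c,\qquad M=\{x\in\F^N:P_1(x)=\dots=P_c(x)=0,\ J(x)\ne0\}.
\]
Every $A\in\cL_1$ meets $M$. At a point of $A\cap M$ the gradients of the $P_i$ are independent and annihilate the directions of $A$, so $s\ge k\ge1$. The $s$ coordinates that were not chosen are called \emph{free}. A \emph{flag} is a pair $(A,x)$ with $x\in A\in\cL_1$.

For a polynomial $F$, let $\cD_jF$ be the Jacobian determinant of $(P_1,\dots,P_c,F)$ with respect to the chosen coordinates and the $j$-th free coordinate. Its degree is at most $\deg F+N\kappa_c$. By maximality of $c$, for every $F$ of degree at most $\kappa_{c+1}$ and every $j$,
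\begin{equation}\label{maximal}
\big|\{A\in\cL_1:\ F\text{ vanishes on }A\text{ and }\cD_jF\text{ does not}\}\big|<L^{-a}|\cL_1| .
\end{equation}

We first show that $S$ is about as large as the dimension $s$ suggests. The use of random translates follows~\cite{eot}.

\begin{lm}\label{size}
If $a$ is large enough in terms of $N$, then $|S|\ge p^sL^{-O(1)}$.
\end{lm}

\begin{proof}
In this proof the implied constants do not depend on $a$. Put $q=(\kappa_0/N)^s=p^sL^{-O(1)}$, and suppose that $|S|\le q$. Let $\Pi$ be the projection onto the free coordinates, and let $\lambda$ be the law of $\Pi(x)$ for a uniformly random flag $(A,x)$. Its nonzero point masses are at least $p^{-O(1)}$. So there is a set $T\subseteq\Pi(S)$ with $\lambda(T)=\Omega(1/L)$ on which the point masses agree up to a factor $2$.

Take $h=\lfloor q/|T|\rfloor\ge1$ independent uniform translates of $T$ in $\F^s$. Since $h|T|\le p^s$, a given point lies in at least $j$ of them with probability at most $1/j!$. We can thus fix the translates so that no point lies in more than $L$ of them. The polynomials of degree at most $\kappa_0$ in $s$ variables form a space of dimension greater than $q$, so a nonzero one is zero on all the translates. On some translate its average multiplicity is at most
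\[
\frac{L\kappa_0p^{s-1}}{h|T|}\le\frac{2Lp^s}{q}=L^{O(1)} .
\]
Translating back gives a polynomial $F$ in the free coordinates and a set $T'\subseteq T$, with $|T'|\ge|T|/2$, at whose points $F$ has multiplicity between $1$ and $\nu=L^{O(1)}$.

We have $\lambda(T')=\Omega(1/L)$. Hence a fraction $\Omega(1/L)$ of the flats in $\cL_1$ have a fraction $\Omega(1/L)$ of their points in $\Pi^{-1}(T')$. On such a flat $F$ vanishes, because $\kappa_0/p\le L^{-2}$. Some partial derivative of $F$ of order at most $\nu<p$ does not vanish on it. So there are $\beta$ and $j$, with $|\beta|<\nu$, such that $\partial^\beta F$ vanishes on the flat and $\partial_j\partial^\beta F$ does not. Then $\cD_j\partial^\beta F=J\,\partial_j\partial^\beta F$ does not vanish on it either.

There are $L^{O(1)}$ pairs $(\beta,j)$, so one pair serves a fraction $L^{-O(1)}$ of $\cL_1$. For large $a$ this contradicts \eqref{maximal}.
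\end{proof}

We now fix the remaining constants. Put $\theta=1/(N+2)$ and choose an integer $\tau>2N^2/\theta^2$. Choose $d$ so large that
\begin{equation}\label{choice}
\binom{d+j+1}{j+1}>(\tau d+1)^j\qquad\text{for all }j\in[N],
\end{equation}
and put $\mu=\tau d+1$.

For $x\in M$, the formal implicit function theorem gives a unique $\gamma_x\in\F[[\xi_1,\dots,\xi_s]]^N$ that has constant term $x$, has free coordinates equal to those of $x$ plus $\xi$, and satisfies $P_i(\gamma_x)=0$ for all $i$. For a polynomial $Q$, let $\ord_xQ$ be the minimum of $\mu$ and the order of the power series $Q(\gamma_x)$.

Call a flag $(A,x)$ \emph{good} if $x\in M$ and
\begin{equation}\label{propagation}
\ord_xQ\ge\ord_yQ-d\qquad\text{for all }y\in A\cap M\text{ and all }Q\text{ of degree at most }d .
\end{equation}

\begin{lm}\label{good}
All but a fraction $o(1)$ of the flags are good.
\end{lm}

\begin{proof}
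We use two claims.

\medskip\noindent\textbf{Claim 1.} For any given polynomial $F$ of degree $O(\kappa_c)$, all but a fraction $o(1)$ of the flags $(A,x)$ have $x\in M$ and satisfy either $F(x)\ne0$ or $\ord_xF=\mu$.

\smallskip\noindent Proof of Claim 1. By Cramer's rule, $(\cD_jF)(\gamma_x)=J(\gamma_x)\,\partial_{\xi_j}\big(F(\gamma_x)\big)$ for $x\in M$, and $J(\gamma_x)$ is a unit. Consider the polynomials $\cD_{j_1}\cdots\cD_{j_i}F$ with $0\le i<\mu$. Since $\mu<p$, induction on the order shows that $\ord_xF=\mu$ if they are all zero at $x$.

There are $O(1)$ such polynomials, and their degrees are $O(\kappa_c)\le\kappa_{c+1}$. By \eqref{maximal}, apart from a fraction $o(1)$ of the flats, if $F$ vanishes on $A$ then so do all of them. If $F$ does not vanish on $A$, then $F(x)\ne0$ for all but a fraction $o(1)$ of $x\in A$. The same holds for $J$. This proves the claim.

\medskip
Let $\cR=\F[\xi]/(\xi)^\mu$, and regard $\gamma_x$ as an element of $\cR^N$. For a basis $v=(v_1,\dots,v_k)$ of the directions of $A$, write $tv=\sum_jt_jv_j$.

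\medskip\noindent\textbf{Claim 2.} For all but a fraction $o(1)$ of the flags $(A,x)$, we have $x\in M$ and there is a tuple $\tilde v$ over $\cR$, with constant term $v$, such that $P_i(\gamma_x+t\tilde v)=0$ in $\cR[t]$ for all $i$.

\smallskip\noindent Proof of Claim 2. Let $U$ be the span of the polynomials $x^\alpha\partial^\beta P_i$ with $|\alpha|,|\beta|<\mu$. Its dimension is at most $r=N\mu^{2N}$. Let $b(x)$ be the tuple of Taylor coefficients $\partial^\beta P_i(x)/\beta!$ with $|\beta|<r$. The condition that the $P_i(x+tv)$ have no terms of degree less than $r$ in $t$ is a system $\Psi(b(x),v)=0$. Here $\Psi$ has integer coefficients and depends only on $N,k,c,r$. Let $\mathcal E$ be given by Lemma~\ref{lifting}.

Discard the flags with $x\notin M$, and those that fail Claim 1 for one of the polynomials $H\circ b$, $H\in\mathcal E$. Discard also those for which a nonzero member of the restriction $U|_A$ has multiplicity at least $r$ at $x$. By Claim 1 and Lemma~\ref{wronskian}, we discard a fraction $o(1)$.

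For a remaining flag we have $\Psi(b(x),v)=0$, because the $P_i$ vanish on $A$. Apply Lemma~\ref{lifting} with $\tilde b=b(\gamma_x)$. It gives $\tilde v$ such that $P_i(\gamma_x+t\tilde v)$ has no terms of degree less than $r$ in $t$. Put $w(t)=\gamma_x-x+t(\tilde v-v)$, which is affine in $t$ with coefficients in $(\xi)$. Taylor's formula gives
\[
P_i(\gamma_x+t\tilde v)=\sum_{|\beta|<\mu}\frac{(\partial^\beta P_i)(x+tv)}{\beta!}\,w(t)^\beta .
\]
So the coefficient of each monomial in $\xi$, as a polynomial in $t$, belongs to $U|_A$. It has multiplicity at least $r$ at $t=0$, and hence is zero. This proves the claim.

\medskip
We show that a flag as in Claim 2 is good. Let $y=x+t^0v\in M$, let $Q$ have degree at most $d$, and let $\nu=\ord_yQ$. With new variables $\zeta=(\zeta_1,\dots,\zeta_k)$, put
\[
\Phi=\gamma_x+(t^0+\zeta)\tilde v\in\cR[\zeta]^N .
\]
Then $\Phi$ has constant term $y$ and $P_i(\Phi)=0$ for all $i$. Since $J(y)\ne0$, such a solution is determined modulo $(\xi,\zeta)^\mu$ by its free coordinates. Thus $\Phi\equiv\gamma_y(\psi)$ modulo $(\xi,\zeta)^\mu$, for a tuple $\psi$ with zero constant term. It follows that $Q(\Phi)$ has no monomial of total degree less than $\nu$.

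On the other hand, $Q(\Phi)\in\cR[\zeta]$ has degree at most $d$ in $\zeta$. So each of its monomials has degree at least $\nu-d$ in $\xi$. Substituting $\zeta=-t^0$ gives $\ord_xQ\ge\nu-d$.
\end{proof}

We can now finish the proof.

\begin{proof}[Proof of Lemma~\ref{cover}]
Call the given family $\cL_0$ and its union $S_0$. Choose a nonempty subfamily $\cL$, with union $S$, that maximizes $|\cL|/|S|^{1+\theta}$. Then
\begin{equation}\label{ratio}
|\cL|/|S|\ge p^{-N\theta}\,|\cL_0|/|S_0| .
\end{equation}
Apply the preceding lemmas to $\cL$. Say that $x$ is a good point of $A$ if $(A,x)$ is a good flag. Let $\cL_2$ consist of the flats in $\cL_1$ more than half of whose points are good. By Lemma~\ref{good}, $|\cL_2|\ge\rho_c|\cL|/2$. Join two members of $\cL_2$ if some point is good for both.

We decompose this graph by ball growing~\cite{awerbuch}. Put $g=p^{\theta^2/2}$, so that $g^\tau>|\cL|$. Around any vertex there is a radius $j<\tau$ for which the ball of radius $j+1$ is at most $g$ times as large as the ball of radius $j$. Keep the smaller ball as a cluster, delete the larger ball, and repeat in the remaining graph. We obtain disjoint, pairwise non-adjacent clusters $\cC_i$. Their shares $\sigma_i=|\cC_i|/|\cL|$ satisfy $\sum_i\sigma_i\ge\rho_c/(2g)$.

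Let $S_i$ be the union of the flats in $\cC_i$, and let $T_i$ be the set of their good points. The sets $T_i$ are disjoint. A polynomial of degree at most $p/2$ that is zero on $T_i$ vanishes on every flat of $\cC_i$, so $|S_i|\le(2N)^N|T_i|$ by Lemma~\ref{monomials}(i). The choice of $\cL$ gives $|S_i|\ge\sigma_i^{1/(1+\theta)}|S|$. Hence $\sum_i\sigma_i^{1/(1+\theta)}\le(2N)^N$, and
\[
\frac{\rho_c}{2g}\le\sum_i\sigma_i\le(2N)^N\max_i\sigma_i^{\theta/(1+\theta)}\le(2N)^N\max_i\sigma_i^{\theta/2}.
\]
So some cluster $\cC$ has $|\cC|\ge L^{-O(1)}p^{-\theta}|\cL|$.

Let $y$ be a good point of the central flat of $\cC$. Let $B$ be the common zero set of all polynomials $Q$ of degree at most $d$ with $\ord_yQ=\mu$. Applying \eqref{propagation} at most $\tau$ times shows that such a $Q$ has order at least $\mu-\tau d=1$ at every good point of every flat in $\cC$. It therefore vanishes on all these flats, and $\cC\subseteq\cL_0(B)$.

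The requirement $\ord_yQ=\mu$ consists of at most $\mu^s$ linear conditions. By \eqref{choice}, it has a nonzero solution in any $s+1$ of the variables. Lemmas~\ref{monomials}(ii) and~\ref{size} give $|B|\le(2d)^Np^s\le L^{O(1)}|S|$. Together with \eqref{ratio}, this yields
\[
\frac{|\cL_0(B)|}{|B|}\ge L^{-O(1)}p^{-(N+1)\theta}\,\frac{|\cL_0|}{|S_0|}\ge\frac1p\cdot\frac{|\cL_0|}{|S_0|}
\]
for large $p$.
\end{proof}

\subsection{Proof of Lemma~\ref{separation}}\label{pf:separation}

\begin{proof}
Let $d$ be given by Lemma~\ref{cover}. A $d$-variety is determined by a subspace of the polynomials of degree at most $d$. So there are at most $p^C$ of them, where $C=\binom{N+d}N^2$. The empty set is among them. A \emph{cell of order $h$} is a family of the form
\[
\bigcup_{j=1}^h\cF(B_j)\ \setminus\ \bigcup_{j=1}^h\cF(B'_j),
\]
where the $B_j$ and $B'_j$ are $d$-varieties. Call $z\in\{\pm1\}^{\cF}$ \emph{typical} if
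\[
\Big|\sum_{A\in\cC}z_A\Big|\le\sqrt{ph|\cC|}\qquad\text{for every }h\ge1\text{ and every cell }\cC\text{ of order }h .
\]
By Hoeffding's inequality, a uniform $z$ fails to be typical with probability at most $\sum_{h\ge1}2p^{2Ch}e^{-ph/2}=o(1)$.

Write $\Sigma(z)=\sum_{A\in\cF}z_A$. We claim that
\begin{equation}\label{lipschitz}
|\Sigma(z)-\Sigma(z')|\le p^2\,|S(z,z')|\qquad\text{for all typical }z,z' .
\end{equation}
Put $S=S(z,z')$. Cover $\cF(S)$ greedily: while the family $\cL$ of uncovered flats is nonempty, take the variety $B$ given by Lemma~\ref{cover} and remove $\cL(B)$. Since the union of $\cL$ lies in $S$, we have $|B|\le p|S|\cdot|\cL(B)|/|\cL|$. Comparison with the harmonic series shows that the sizes of the chosen varieties sum to at most $p|S|(1+\ln|\cF|)$.

Sort these varieties into $l=O(\ln p)$ nonempty classes, within each of which the sizes agree up to a factor $2$. Order the classes so that their cardinalities satisfy $h_1\le\dots\le h_l$, and let $b_i$ be the smallest size in class $i$. Let $\cC_i$ consist of the flats of $\cF$ that lie in a variety of class $i$ and in no variety of an earlier class.

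Then $\cC_i$ is a cell of order $lh_i$, and $|\cC_i|\le4h_ib_i^2$ by Lemma~\ref{geometry}. The cells $\cC_i$ are disjoint and contain every flat on which $z$ and $z'$ differ. Therefore
\[
|\Sigma(z)-\Sigma(z')|\le2\sum_{i=1}^l\sqrt{p\,lh_i\cdot4h_ib_i^2}
=4\sqrt{pl}\,\sum_{i=1}^lh_ib_i
\le4\sqrt{pl}\cdot p|S|(1+\ln|\cF|),
\]
which gives \eqref{lipschitz} for large $p$.

Let $E$ be the set of typical $z$ with $\Sigma(z)\ge p^{D-1}$. Since $\Sigma$ is a sum of $p^{2D}$ fair signs, $E$ has probability $1/2-o(1)$ by the central limit theorem. The members of $-E$ are typical too, so \eqref{lipschitz} gives the conclusion.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{pf:main}

\begin{proof}
As $m\to\infty$ we have $m/k\to1/2$ and $k/D\to0$. Fix $m$ such that
\begin{equation}\label{exponents}
\frac{mD/k+2k+5}{D-3}<\frac12+\varepsilon,\qquad\frac{k+1}{D-3}<\varepsilon .
\end{equation}
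By Bertrand's postulate there is a prime $p$ with $n\le p^{D-3}\le2^Dn$.

For each $x\in V$, draw $p$ independent uniform elements of $[n]$, and let $\Gamma(x)$ be the set drawn. Write $\Gamma(S)=\bigcup_{x\in S}\Gamma(x)$. With probability tending to $1$, both of the following hold.
\begin{enumerate}
\item Every set $S$ of at least $n$ points has $|\Gamma(S)|\ge(1-\varepsilon)n$. Indeed, a union bound over the sets of exactly $n$ points and the subsets of $[n]$ bounds the failure probability by $|V|^n2^n(1-\varepsilon)^{pn}=o(1)$.
\item Every index belongs to $\Gamma(x)$ for at most $2p|V|/n\le2^{D+1}p^{k+4}$ points $x$. Indeed, the number of times it is drawn is binomial with mean $p|V|/n\ge p$, so Chernoff's inequality bounds the failure probability by $ne^{-p/3}=o(1)$.
\end{enumerate}
Fix such a $\Gamma$, and let $\cH=(\Gamma(A))_{A\in\cF}$. Its hyperedges have size at most $p^{k+1}$. If $i$ and $j$ are adjacent, then $i\in\Gamma(x)$ and $j\in\Gamma(y)$ for some points $x,y$ on a common flat. By Lemma~\ref{geometry},
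\[
\Delta(\cH)\le2^{D+1}p^{k+4}\cdot p^{k+mD/k}\cdot p .
\]
By \eqref{exponents}, both required bounds on $\cH$ hold for large $n$.

Let $\X(z)$ be the vector produced by the seeds $z$. The vectors $\X(z)$ and $\X(z')$ differ exactly at the indices in $\Gamma(S(z,z'))$. Take $E$ from Lemma~\ref{separation}, and let $\mathcal X_\pm$ be the image of $\pm E$. By the first property of $\Gamma$, the sets $\mathcal X_+$ and $\mathcal X_-$ are at Hamming distance at least $\rho=(1-\varepsilon)n$. Define
\[
f(\mathbf x)=\tfrac12\min\{\rho,\operatorname{dist}(\mathbf x,\mathcal X_-)\}-\tfrac12\min\{\rho,\operatorname{dist}(\mathbf x,\mathcal X_+)\}.
\]
This function is $1$-Lipschitz on the whole product space and equals $\pm\rho/2$ on $\mathcal X_\pm$. Reversing all signs reverses the sign of $f$, so $f(\X)$ has a symmetric distribution. Since $E$ has probability $1/2-o(1)$, the theorem follows.
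\end{proof}

\subsection{Proof of Theorem~\ref{general}}\label{pf:general}

\begin{proof}
Put $b=\lfloor\Delta^{2-\varepsilon/2}\rfloor$, and apply Theorem~\ref{main} with $b$ variables and parameter $\varepsilon/8$. The degree is at most $b^{1/2+\varepsilon/8}\le\Delta$, and the function has variance $\sigma^2\ge(1-\varepsilon/2)b^2/4$.

Take $r=\lfloor n/b\rfloor$ independent copies, add $n-rb$ isolated constant variables, and let $f$ be the sum of the $r$ functions. Every component has at most $b$ vertices, so $\Lambda(G(\cH))\le nb$. For large $\Delta$ it therefore suffices to refute \eqref{tail} with $K=(1-\varepsilon)nb$.

Fix $u>0$, put $t=u\sigma\sqrt r$, and let $n\to\infty$. The left side of \eqref{tail} tends to the standard Gaussian tail at $u$, which is $\exp(-(1+o(1))u^2/2)$ as $u\to\infty$. The limit of the right side is at most
\[
\exp\left(-\frac{1-\varepsilon/2}{1-\varepsilon}\cdot\frac{u^2}2\right).
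\]
So \eqref{tail} fails for a large fixed $u$ and all large $n$.
\end{proof}

\section{Omitted Proofs in Section 4}\label{pf:learning}

\begin{proof}[Proof of Theorem~\ref{learning}]
Take $\X$ and $f$ from Theorem~\ref{main} with parameter $\varepsilon/2$. Pad the lists $X_i$ with private fair signs so that they have equal length. Attach to $X_i$ a tag consisting of $n$ slots, each uniform on $[n^4]$. All slots are independent of each other and of the signs, except that tags $i$ and $i+1$ share their $i$-th slot for each $i<n$. Let $x_i$ be the padded list together with its tag, and let $y_i=0$. The examples have identical marginals. The degree has grown by at most $2$, so it is at most $n^{1/2+\varepsilon}$.

Call an outcome \emph{clean} if no two tags agree in any slot, except as prescribed. This has probability at least $1-1/n$. Let $\mathcal S_\pm$ be the set of clean samples with $f(\X)=\pm(1-\varepsilon/2)n/2$. Each of these sets has probability at least $1/2-\varepsilon$ for large $n$, and their Hamming distance is at least $3n/4$.

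Let $\operatorname{ed}$ denote the least number of insertions and deletions that turn one sample into another. Suppose that $\S\in\mathcal S_+$ and $\S'\in\mathcal S_-$ have $\operatorname{ed}(\S,\S')=2j$, so that they have a common subsequence of length $n-j$. For at least $n-1-2j$ indices $i$, entries $i$ and $i+1$ of $\S$ both belong to this subsequence. Their tags agree in slot $i$, so by cleanness they also occupy positions $i$ and $i+1$ of $\S'$. Hence the Hamming distance is at most $2j+1$, and $2j\ge3n/4-1\ge n/2$.

Use the loss $\ell(y,y')=|y-y'|$ on $[0,1]$. On a sample $\S$ of any length, let $\A$ output the constant hypothesis with value
\[
\min\Big\{1,\ \frac2n\operatorname{ed}(\S,\mathcal S_-)\Big\}.
\]
One deletion changes this value by at most $2/n$, so $\A$ is $(2/n)$-uniformly stable. The risk equals this value, which is $0$ on $\mathcal S_-$ and $1$ on $\mathcal S_+$.
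\end{proof}

\end{document}
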